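# Instability in Invertible Networks: An Optimality Theorem for Forward Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward gradients estimate the gradient of a deep computation without storing activations, but after $r$ passes in dimension $d$ their squared cosine with the true gradient is only $r/d$. A better low-memory estimator appears to be within reach, because it may use local backward derivatives and, in an invertible network, run the layers in reverse. We determine when such an estimator exists for black-box layers. The answer is governed by the *instability of inversion*, measured by the number $\Lambda$ of machine words of precision that reversing the network can destroy. Above an explicit memory–time threshold that depends only on $\Lambda$, the gradient can be computed to full precision. Below it, the best worst-case squared cosine is $\Theta(r/d)$, even for biased, adaptive and randomized estimators with exact layer inverses. The threshold is located up to constant factors in memory and time, and the result holds in every dimension $d\ge4$. The hard networks are smooth and stable in the forward direction. Their difficulty comes from *sparsity*: each nonlinear layer acts on one small hidden region.

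## 1 Introduction

Backpropagation stores intermediate activations, and this limits the depth of networks, ODE solvers and diffusion samplers that can be differentiated. Forward gradients [2, 25] avoid the storage by propagating random directional derivatives. Their quality, however, decays in inverse proportion to the dimension. Much work has tried to remove this loss by using the layered structure of the computation [11, 24, 26], and Fournier et al. [11] ask directly whether forward gradients can match backpropagation. Published optimality results cover fixed families of estimators [4, 5, 19] or end-to-end function queries [8]. They leave open the following question.

> *Can an estimator with little memory and a few passes, but full access to each layer's values and derivative products, do better than forward gradients?*

Invertible networks are the most promising place to look. In exact arithmetic their activations can be reconstructed backward, which gives the exact gradient in constant memory [7, 13, 22, 27]. In finite precision this reconstruction can fail [3, 12]. The failure of one algorithm does not exclude a rough but useful estimate by another.

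In this work, we answer the question up to constant factors for black-box layers. Consider $L$ invertible layers on $\mathbb R^d$ whose Jacobians are within $\lambda$ of the identity. Let $b$ be the word size, and put $\Lambda=\lambda L/b$. An estimator may store $s$ states and spend the equivalent of $r$ passes. Up to constant factors in $s$ and $r$, we prove that the best worst-case squared cosine with the gradient is

$$
\begin{cases}
1-o(1), & \text{if } \binom{s+r}{s}\ge \Lambda,\\[2pt]
\Theta(r/d), & \text{otherwise, for } r\le d.
\end{cases}
$$

The first case combines known algorithms. The second is our main result. An estimator that is a constant factor short of the resources for an accurate gradient does no better, up to a constant, than random directions.

**Mechanism of the barrier.** Our starting point is the explanation of diffusion reconstruction errors by Zhang et al. [29]. They observe that a distribution concentrated on small scattered regions has two consequences. A point chosen without regard to those regions almost never lies in one. Moreover, a map that creates such concentration must distort volume, which makes a numerical round trip unreliable.

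We turn this explanation into a lower bound. Our network contracts onto a sequence of small hidden regions, so its inverse is expanding. Each region holds one factor of the gradient, and a volume comparison shows that forgotten regions cannot be found by guessing. An estimator with little memory therefore cannot visit most regions in reverse order. A martingale inequality then shows that visits in any other order reveal only an $O(r/d)$ fraction of the gradient.

**Main organization.** Section 2 defines the model and the measure of instability. Section 3 analyzes the two estimators that turn out to be optimal. Section 4 gives the martingale inequality, the sparse construction and the main theorem. Complete proofs are in Appendix B.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C,C_0$ denote positive universal constants. Throughout, $d\ge4$ and $0<\lambda\le1/2$. The word size is an integer $b\ge C_0\log_2(dL)$ with $C_0$ sufficiently large, and $B=2^b$.

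### 2.1 Invertible chains and gradient estimators

A chain consists of smooth maps $f_1,\dots,f_L:\mathbb R^d\to\mathbb R^d$. Put $x_0=0$, $x_i=f_i(x_{i-1})$ and $J_i=Df_i(x_{i-1})$. The loss is $\langle e,x_L\rangle$, where $e$ is the first coordinate vector. Its gradient with respect to the input, or to a bias added to the input, is

$$g=J_1^\top\cdots J_L^\top e .$$

**Definition 2.1 (Admissible chain).** A chain is *admissible* if:

1. $\|Df_i(x)-I\|\le\lambda$ for all $i$ and $x$;
2. every $Df_i$ is $B$-Lipschitz and every $|x_i|\le B$;
3. $\|J_j\cdots J_i\|\le B$ for all $i\le j$, and $|g|\ge1/B$.

The first condition describes residual layers and ODE steps. It makes each layer a diffeomorphism. The other two ensure that the forward computation is well posed with $O(b)$ bits per coordinate.

**Definition 2.2 (Estimator).** A *query* specifies a map $F\in\{f_i,f_i^{-1}:1\le i\le L\}$ and arbitrary vectors $x,w\in\mathbb R^d$. It returns the exact values

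$$F(x),\qquad DF(x)w,\qquad DF(x)^\top w.$$

For positive integers $s$ and $r$, an *$(s,r)$-estimator* makes $rL$ queries and keeps $sdb$ bits between queries. It starts from a fixed memory state and has a free random seed. Each query is a measurable function of the time, the memory and the seed. The next memory state is a measurable function of these and the answer. The output $\hat g$ may depend on the seed and on all answers received.

This is the memory model used for optimization in [28], with a more generous output rule. Computation is unrestricted, and the memory need not hold activations.

**Definition 2.3 (Optimal alignment).** Let $\cos^2(\hat g,g)=\langle\hat g,g\rangle^2/(|\hat g|^2|g|^2)$, with value zero when $\hat g=0$. Define

$$\mathcal A(s,r)=\sup_{(s,r)\text{-estimators}}\ \inf_{\text{admissible chains}}\ \mathbb E\cos^2(\hat g,g).$$

### 2.2 Definition of the instability budget

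Zhang et al. [29] measure the instability of a map $F$ by the geometric mean of its singular values, $\bar{\mathcal E}_F(x)=|\det DF(x)|^{1/d}$. We apply this to the inverse of $\Phi=f_L\circ\cdots\circ f_1$.

**Definition 2.4 (Instability budget).** The *instability budget* is $\Lambda=\lambda L/b$.

Each $f_i^{-1}$ has Lipschitz constant at most $(1-\lambda)^{-1}\le2^{2\lambda}$. Hence

$$\bar{\mathcal E}_{\Phi^{-1}}\le\|D\Phi^{-1}\|\le B^{2\Lambda}.$$

Reversing the chain therefore costs $O(\Lambda)$ words of precision per coordinate. For an ODE solver, $\lambda L$ is of the order of the Lipschitz constant times the time horizon. Our threshold is expressed through Griewank's repetition number [14],

$$\rho(s,\Lambda)=\min\Big\{q\in\mathbb Z_{\ge1}:\binom{s+q}{s}\ge\Lambda\Big\}.$$

## 3 Instability and its effect on gradient computation

This section describes one estimator that never inverts a layer and one that inverts for as long as precision allows. Appendix A gives pseudocode.

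### 3.1 Forward gradients are unaffected by instability

One forward pass computes one directional derivative. Sampling $r$ coordinate directions gives the following standard guarantee, stated here with rounding errors included.

**Proposition 3.1 (Forward gradients).** *If $s\ge C$ and $r\le d$, then $\mathcal A(s,r)\ge r/(2d)$.*

### 3.2 Instability sets the cost of reconstruction

Inversion remains accurate over about $b/\lambda$ layers. We divide the chain into at most $\lceil\Lambda\rceil$ blocks of this length, use inversion within each block, and use binomial checkpointing [14] across blocks.

**Proposition 3.2 (Accurate gradients).** *For every $s\ge1$, some $(Cs,\rho(s,\Lambda)+2)$-estimator satisfies $|\hat g-g|\le|g|/B$ on every admissible chain.*

The remaining question is whether a smaller budget can buy an alignment between $r/d$ and $1$.

## 4 Probabilistic guarantee on the optimality of forward gradients

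We first give a general bound that involves no memory restriction. We then construct the sparse chain and combine the two.

### 4.1 A general bound for out-of-order access

Backpropagation visits layers in decreasing order. The following quantity measures how much of that order a computation contains.

**Definition 4.1 (Reversal length).** The *reversal length* of a finite sequence of integers is the length of its longest strictly decreasing subsequence.

**Theorem 4.1 (Out-of-order access).** *Let $U_1,\dots,U_K$ be independent Haar-distributed orthogonal $m\times m$ matrices. Let $y=U_1\cdots U_Ke$ for a fixed unit vector $e$. An algorithm with unlimited memory adaptively requests products $U_kw$ or $U_k^\top w$, and outputs $v$ with $|v|\le1$. Let $Q$ be the number of requests, a bounded random variable, and let $N$ be the reversal length of the requested indices. Then*

$$\mathbb E\big[\langle v,y\rangle^2\,\mathbf 1\{N\le K/2\}\big]\le\frac2m+\frac{8\,\mathbb EQ}{mK}.$$

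The bound depends on the average number of requests per matrix. It remains informative when $Q$ is much larger than $m$, so that the algorithm can learn many of the matrices completely.

### 4.2 Setting for the lower bound: a sparse chain

Assume $\Lambda\ge C_0$, and set

$$m=\lfloor d/4\rfloor,\quad p=\lceil20/\lambda\rceil,\quad n=bp,\quad K=\lfloor L/(4n)\rfloor,\quad R=2^{b/8}.$$

For large $C_0$ these satisfy

$$m\ge d/7,\quad K\ge8,\quad nK\ge L/8,\quad K\ge\Lambda/168,\quad R\ge(dL)^{10}.\tag{1}$$

Write the first $4m$ coordinates as $X=(z,u)$ and $Y=(z',u')$, with all four blocks in $\mathbb R^m$. The other coordinates never change. We identify $e$ with its $z$-block.

**Small scattered regions.** For $k\le K$ and $i\le n$, draw $\xi_{k,i}$ independently and uniformly from the unit ball of $\mathbb R^m$. Put

$$c_1=0,\qquad c_{k+1}=R\sum_{i=1}^n\xi_{k,i}.$$

The $k$-th region is $\{|u-c_k|\le2\}$. Fix a smooth radial function $\chi:\mathbb R^m\to[0,1]$ whose profile does not depend on $m$. We require $\chi=1$ on $|u|\le1$, $\chi=0$ on $|u|\ge2$, and $|\nabla\chi|\le2$. Let $\psi(z)=\chi(z)z$, so that $|\psi|\le2$ and $\|D\psi\|\le5$.

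**Masked gradient factors.** Independently draw Haar matrices $U_1,\dots,U_K$. Set $Z_{k,0}=0$ and $Z_{k,n}=U_k^\top/R$. For $0<i<n$, draw $Z_{k,i}$ independently and uniformly from the Frobenius unit ball of $\mathbb R^{m\times m}$. Define

$$G_{k,i}=Z_{k,i}-Z_{k,i-1},\qquad\text{so that}\qquad\sum_{i=1}^nG_{k,i}=U_k^\top/R .$$

**The layers.** The chain has $K$ stages, followed by identity layers up to depth $L$. Stage $k$ consists of:

1. $n$ layers $Y\mapsto(pR^3)^{-1/n}Y$;
2. $n$ *coupling layers*, of which layer $(k,i)$ is
$$Y\mapsto Y+\tfrac1p\,\chi(u-c_k)\,\big(G_{k,i}\psi(z),\ \xi_{k,i}\big);$$
3. $n$ layers $Y\mapsto(pR)^{1/n}Y$;
4. $p$ rotations by the angle $\pi/(2p)$, whose product is $(X,Y)\mapsto(Y,-X)$.

A complete stage is the Hénon-type map

$$(X,Y)\mapsto\Big(\chi(u-c_k)\big(U_k^\top\psi(z),\,c_{k+1}\big)+R^{-2}Y,\ \ -X\Big).\tag{2}$$

**Lemma 4.2 (Stable forward, unstable backward).** *Every realization of this chain is admissible. With $y=U_1\cdots U_Ke$,*

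$$|g-(y,0)|\le2K/R,\qquad\bar{\mathcal E}_{\Phi^{-1}}\ge B^{c\Lambda}.$$

Thus the gradient neither vanishes nor explodes, while the inverse uses a constant fraction of the instability budget.

### 4.3 Proof of optimality below the threshold

A query is a *hit on stage $k$* if it addresses a coupling layer of that stage, or its inverse, at a point with $|u-c_k|\le2$. Every other query to a coupling layer receives the answer of the identity map. From now on, $N$ is the reversal length of the sequence of stages hit. Probabilities in the next two lemmas include the random chain.

**Lemma 4.3.** *Every estimator with $rL$ queries, whatever its memory, satisfies*

$$\mathbb E\big[\cos^2(\hat g,g)\,\mathbf 1\{N\le K/2\}\big]\le Cr/d.$$

**Lemma 4.4.** *If $r\le d$ and $r\le c\,\rho(112s,\Lambda)$, every $(s,r)$-estimator satisfies $\mathbb P(N>K/2)\le1/d$.*

**Theorem 4.5 (Optimal alignment).** *Let $\Lambda\ge C_0$, $s\ge C$ and $1\le r\le d$.*

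1. *If $r\le c\,\rho(112s,\Lambda)$, then*
$$\frac r{2d}\le\mathcal A(s,r)\le\frac{Cr}d.$$
2. *If $r\ge\rho(\lfloor s/C\rfloor,\Lambda)+2$, then $\mathcal A(s,r)\ge1-B^{-2}$.*

*Proof.* Under the first hypothesis, Lemmas 4.3 and 4.4 bound the alignment of any estimator, averaged over the random chain, by $Cr/d+1/d$. Some realization gives at most this value, and it is admissible by Lemma 4.2. Proposition 3.1 gives the matching lower bound. The second part follows from Proposition 3.2, since relative error $1/B$ implies $\cos^2\ge1-B^{-2}$. ∎

The inequality $\binom{s+q}{s}\le(s+1)^q$ shows that the first case applies whenever $r\le c\log\Lambda/\log(2s)$. Hence, with a fixed number of passes, improving on forward gradients by more than a constant factor requires memory polynomial in $\Lambda$.

**Corollary 4.6 (Variance and forward sweeps).**

1. *In case 1 of Theorem 4.5, suppose that an estimator satisfies $|\mathbb E\hat g-g|\le|g|/2$ on all admissible chains. Then $\mathbb E|\hat g|^2\ge c\,(d/r)|g|^2$ on one of them. Rescaled forward gradients attain this order.*
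2. *Let $\Lambda\ge C_0$. Suppose that the $rL$ queries form at most $\Lambda/336$ consecutive sweeps, within each of which the layer index never decreases. Then the worst-case alignment is at most $Cr/d$, even with unlimited memory.*

**Intuitive explanations.** The exact state retains the whole history, but (2) keeps pushing old centers into lower-order digits. An exact inverse cannot restore digits that the estimator did not store. To revisit region $k$, the estimator must either spend $\Omega(db)$ bits remembering it or make $n$ hits in region $k-1$. This limits $N$. The masks $Z_{k,i}$ make one product with $U_k$ cost about $n$ queries. Theorem 4.1 then gives an alignment of order $(rL/n)/(mK)$, which is of order $r/d$.

## 5 Related works

Forward gradients were developed in [2, 25], and better directions have been obtained from local losses and network structure [11, 24, 26]. The closest optimality results identify the best tangent distribution [4], Kronecker-sum approximation [5] or low-rank projection [19] within a prescribed family. Zeroth-order lower bounds [8] do not allow access to individual layers. Panchal et al. [23] compare specific estimators and find that checkpointing is preferable in language-model training. Theorem 4.5 covers every estimator in a model with layerwise forward, backward and inverse derivatives.

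Invertibility is used to save memory in reversible networks [13], neural ODEs [7, 22], diffusion guidance [27] and inverse-forward differentiation [18]. Its numerical failures are studied in [3, 12, 29]. Maclaurin et al. [21] and MacKay et al. [20] observed that contraction destroys bits which exact reversal must store. Our result quantifies what this loss implies for approximate gradients.

Several proof ingredients are established. The binomial count comes from checkpointing theory [14, 15]. Extracting a pebbling from a memory-bounded computation is a cryptographic technique [1, 9, 10], which Lemma 4.4 adapts to hidden regions. The masks are a form of additive secret sharing, and (2) has the form of Hénon's map [16]. Conditioning a rotation-invariant matrix on adaptive products is standard in query lower bounds [6, 17]. The new ingredients are Theorem 4.1 and its realization in a forward-stable invertible chain with the sharp dependence on $d$ and $\Lambda$.

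## 6 Conclusion

Sparsity and inversion instability limit every black-box, low-memory method of differentiation. Up to constant factors in the resources, one of two known methods is always minimax optimal in alignment. Checkpointed inversion is optimal when the budget permits it, and forward gradients are optimal otherwise.

**Limitations.** The result is a worst-case oracle bound. It does not exclude gains from access to weights or from special architectures, and the hard chain is not claimed to be the probability-flow ODE of a data distribution. We study a gradient that crosses the whole depth, whereas parameters near the output can be easier. The constants are large. The window between the two cases of Theorem 4.5 is not resolved, and for small $s$ a constant factor in memory can change the required number of passes polynomially.

**Broader impacts.** This is a theoretical study. It indicates that further progress on low-memory gradient estimation must rely on structure beyond smoothness and invertibility.

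## Appendix A Pseudocode for the two estimators

Every stored vector is rounded with Euclidean error at most $\delta=B^{-11}$.

```text
Algorithm 1: forward gradients
  choose r distinct coordinates uniformly; set estimate = 0
  for each chosen coordinate j:
      x = 0; w = j-th coordinate vector
      for i = 1, ..., L:  (x, w) = (f_i(x), Df_i(x) w)
      estimate[j] = <e, w>
  return estimate

Algorithm 2: checkpointed inversion
  divide the layers into blocks of length ceil(b / lambda), the last possibly shorter
  a = e
  for each block, from last to first:
      obtain its final state x by binomial checkpointing
      for each layer i of the block, from last to first:
          x = f_i^{-1}(x);  a = Df_i(x)^T a
  return a
```

## Appendix B Detailed proofs

### B.1 Proofs of Propositions 3.1 and 3.2

We use $d,L\le B$. The estimates below show that all stored vectors have norm at most $2B$, so each occupies $O(db)$ bits.

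**Forward states.** Let $\epsilon_i$ be the error in the computed state $x_i$. Then $\epsilon_i=J_i\epsilon_{i-1}+\zeta_i$ with $|\zeta_i|\le\delta+B|\epsilon_{i-1}|^2/2$. If all earlier errors are at most $2B^2\delta$, then every $|\zeta_i|\le2\delta$. Condition 3 of Definition 2.1 now gives $|\epsilon_i|\le LB\cdot2\delta\le2B^2\delta$. By induction this bound holds for all $i$.

**Algorithm 1.** While the computed tangent has norm at most $2B$, each layer adds an error of at most $B\cdot2B^2\delta\cdot2B+\delta\le5B^4\delta$. The accumulated error is at most $5B^6\delta$, which also maintains the norm bound. If $\Pi$ projects onto the chosen coordinates, it follows that $|\hat g-\Pi g|\le B^{-2}$.

Since $\Pi\hat g=\hat g$, we have $\langle\hat g,g\rangle\ge|\hat g|(|\Pi g|-2B^{-2})$. Using $|g|\ge1/B$, we get

$$\cos^2(\hat g,g)\ge|\Pi g|^2/|g|^2-4/B.$$

This also holds when $\hat g=0$, because then $|\Pi g|\le B^{-2}$. The expectation is at least $r/d-4/B\ge r/(2d)$. The algorithm stores three vectors and makes $rL$ queries, which proves Proposition 3.1.

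**Accuracy of Algorithm 2.** A block has at most $h=\lceil b/\lambda\rceil$ layers. Inversion within it amplifies errors by at most $2^{2\lambda h}\le2B^2$. Reconstructed states therefore have error at most $2B^2(2B^2\delta+B\delta)\le6B^4\delta$.

While $|a|\le2B$, each update of $a$ adds an error of at most $B\cdot6B^4\delta\cdot2B+\delta\le13B^6\delta$. The accumulated error is at most $13B^8\delta\le B^{-2}\le|g|/B$, which again maintains the norm bound.

**Cost of Algorithm 2.** We recall the schedule of [14]. Starting from a stored state with $s$ free slots, it delivers $\beta(s,q)$ block endpoints in reverse order and runs each block at most $q$ times, where

$$\beta(s,0)=0,\qquad\beta(0,q)=q,\qquad\beta(s,q)=\beta(s,q-1)+1+\beta(s-1,q).$$

With no free slot, it restarts for every endpoint. Otherwise it advances $\beta(s,q-1)+1$ blocks and stores the result. It then handles the later endpoints with $s-1$ slots, delivers the stored endpoint, and handles the earlier ones with $q-1$ runs remaining.

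The solution is $\beta(s,q)=\binom{s+q+1}{q}-1$, which is at least $\binom{s+q}{s}$ for $q\ge1$. There are at most $\lceil\Lambda\rceil$ blocks, so $q=\rho(s,\Lambda)$ suffices. Each layer needs two further queries, and $s+2$ vectors are stored. ∎

### B.2 Proof of Theorem 4.1

By conditioning on its seed, we may assume that the algorithm is deterministic. Append idle steps so that it ends at a fixed time $t_*$. All quantities below are unchanged during idle steps.

**Step 1: the conditional law.** The requests reveal each $U_k$ on a subspace $A_k$, whose dimension grows by at most one per request. As soon as $\dim A_k>m/2$, we reveal all of $U_k$ in the same step and set $A_k=\mathbb R^m$. Thus each $A_k$ either has dimension at most $m/2$ or is the whole space, and

$$\sum_k\dim A_k(t_*)\le2Q.\tag{3}$$

Let $\mathcal F_t$ contain everything revealed in the first $t$ steps. Let $\Pi_k$ be the projection onto $A_k$, and put $W_k=U_k\Pi_k$.

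Given $\mathcal F_t$, the matrices are independent, and $U_k-W_k$ is a uniformly random isometry from $A_k^\perp$ to $(U_kA_k)^\perp$. This follows by induction. A request reveals the image or preimage of at most one new unit vector under one of these isometries. By orthogonal invariance, the remaining isometry is again uniform.

Put $y_k=U_{k+1}\cdots U_Ke$, so that $y_K=e$ and $y_0=y$. Define

$$\mu_k(t)=\mathbb E[y_k\mid\mathcal F_t]=W_{k+1}\cdots W_Ke,\qquad\Sigma_k(t)=\operatorname{Cov}(y_k\mid\mathcal F_t).$$

We claim that

$$\Sigma_k(t)\preceq(2/m)I.\tag{4}$$

Indeed, $\Sigma_K=0$, and conditional independence gives

$$\Sigma_{k-1}=W_k\Sigma_kW_k^\top+\frac{\mathbb E[|(I-\Pi_k)y_k|^2\mid\mathcal F_t]}{m-\dim A_k}\,(I-W_kW_k^\top).$$

The second term is absent if $A_k=\mathbb R^m$. Otherwise its coefficient is at most $2/m$. Downward induction proves (4).

**Step 2: little information passes through old requests.** Write $\Delta_k(t)=\mu_k(t+1)-\mu_k(t)$. We show that

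$$\sum_{t<t_*}\mathbb E|\Pi_k(t)\Delta_k(t)|^2\le\frac2m\,\mathbb E\dim A_k(t_*).\tag{5}$$

Let $\Theta_t=\operatorname{tr}(\Pi_k(t)\Sigma_k(t))$. Then

$$\Theta_{t+1}-\Theta_t=\operatorname{tr}\big[(\Pi_k(t+1)-\Pi_k(t))\Sigma_k(t+1)\big]+\operatorname{tr}\big[\Pi_k(t)(\Sigma_k(t+1)-\Sigma_k(t))\big].$$

By (4), the first term is at most $2/m$ times the increase in $\dim A_k$. By the law of total covariance, the second has expectation $-\mathbb E|\Pi_k(t)\Delta_k(t)|^2$. Summing over $t$, with $\Theta_0=0$ and $\Theta_{t_*}\ge0$, proves (5).

**Step 3: a potential that counts skipped matrices.** Set $\mu_{-1}=0$ and

$$\pi_k=|\mu_k|^2-|\mu_{k-1}|^2,\qquad0\le k\le K.$$

These numbers are nonnegative and sum to one. They describe how far the known part of the vector has travelled from index $K$ toward index $0$.

Let $N_k(t)$ be the reversal length of the first $t$ requests after all indices at most $k$ are deleted. Define

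$$D_k(t)=K-k-N_k(t)\ge0,\qquad\Psi_t=\sum_{k=0}^K\pi_k(t)D_k(t).$$

Initially $\pi_K=1$, so $\Psi_0=0$.

Suppose that step $t+1$ addresses $U_\ell$. The index $\ell$ and all the numbers $D_k(t+1)$ are $\mathcal F_t$-measurable. For $k\ge\ell$, $D_k$ is unchanged. For $k<\ell$, we have $N_k(t+1)\ge\max\{N_k(t),N_\ell(t)+1\}$, and therefore

$$D_k(t+1)\le D_k(t),\qquad D_k(t+1)\le D_\ell(t)+\ell-k-1.\tag{6}$$

Let $\nu_k=\mathbb E[|\Delta_k(t)|^2\mid\mathcal F_t]$, with $\nu_{-1}=0$. Each $\mu_k$ is a martingale, so the conditional expected change of $\pi_k$ is $\nu_k-\nu_{k-1}$. Only $W_\ell$ changes in this step. Hence $\nu_k=0$ for $k\ge\ell$. For $1\le k<\ell$, we have $\Delta_{k-1}=W_k\Delta_k$, and so

$$\nu_{k-1}=\mathbb E[|\Pi_k(t)\Delta_k(t)|^2\mid\mathcal F_t]\le\nu_k.\tag{7}$$

In expectation, mass thus leaves position $\ell$ and arrives at lower positions. By (6),

$$
\begin{aligned}
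\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]
&\le\sum_{k=0}^{\ell-1}(\nu_k-\nu_{k-1})\big(D_k(t+1)-D_\ell(t)\big)\\
&\le\sum_{k=0}^{\ell-1}(\nu_k-\nu_{k-1})(\ell-k-1)=\sum_{k=1}^{\ell-1}\nu_{k-1}.
\end{aligned}
$$

Sum over $t$ and apply (7), (5) and (3). This gives $\mathbb E\Psi_{t_*}\le4\,\mathbb EQ/m$.

**Step 4: conclusion.** The term $k=0$ of the potential shows that $\Psi_{t_*}\ge|\mu_0(t_*)|^2(K-N)$. Consequently,

$$\mathbb E\big[|\mu_0(t_*)|^2\mathbf 1\{N\le K/2\}\big]\le\frac{8\,\mathbb EQ}{mK}.$$

Both $v$ and $N$ are $\mathcal F_{t_*}$-measurable. By (4), $\mathbb E[\langle v,y\rangle^2\mid\mathcal F_{t_*}]\le|\mu_0(t_*)|^2+2/m$. The theorem follows. ∎

### B.3 Proof of Lemma 4.2

**Individual layers.** A stage has $3n+p\le4n$ layers, so all $K$ stages fit. Since $p\le R$, we have $\ln(pR^3)/n\le1/p$. The scaling layers and rotations are therefore within $2/p$ of the identity.

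For a coupling layer, $\|G_{k,i}\|\le2$ and $|(G_{k,i}\psi(z),\xi_{k,i})|\le5$. Its Jacobian is within $(2\cdot5+2\cdot5)/p\le\lambda$ of the identity. Its second derivative is bounded by a universal constant, and hence by $B$.

**Trajectory.** We have $z=z'=0$ throughout. Let $u_k,u_k'$ be the values at the start of stage $k$. We claim that

$$|u_k-c_k|\le1/2,\qquad|u_k|,\ |u'_k|\le nR+1.$$

This holds for $k=1$. If it holds for $k$, then (2) gives $u_{k+1}=c_{k+1}+R^{-2}u_k'$ and $u'_{k+1}=-u_k$. The claim follows from $|c_{k+1}|\le nR$ and $R^{-2}(nR+1)\le1/2$.

During the first three parts of a stage, $X$ is constant and $|Y|\le nR+1$. The rotations preserve norms. Hence $|x_i|\le2(nR+1)\le B$.

**Products of Jacobians.** Near the trajectory, the coupling layers have $\chi(u-c_k)=1$ and $\psi(z)=z$. Put $M_k=\operatorname{diag}(U_k^\top,0)$. In the coordinates $(X,Y/R)$, the Jacobian of stage $k$ is

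$$\begin{pmatrix}M_k&0\\0&0\end{pmatrix}+\frac1R\begin{pmatrix}0&I\\-I&0\end{pmatrix}.\tag{8}$$

In the original coordinates, a product of complete stages thus has norm at most $R(1+1/R)^K\le2R$.

Consecutive coupling layers of one stage combine into a shear whose off-diagonal block is $(Z_{k,j}-Z_{k,i})/p$. This shear has norm at most $2$. Any consecutive layers within a stage therefore have a Jacobian product of norm at most $2pR\le R^2$. A general product consists of complete stages and at most two partial stages, so its norm is at most $2R^5\le B$.

**Gradient.** The product of the matrices (8) differs from the product of their first terms by at most $(1+1/R)^K-1\le2K/R$. Apply the transpose to $e$. The first terms give $(y,0)$. Returning to the original coordinates divides the $Y$-component of a gradient by $R$. Hence $|g-(y,0)|\le2K/R$, and in particular $|g|\ge1/2$.

**Volume.** Couplings and rotations preserve volume. Each stage therefore has determinant $R^{-4m}$ in absolute value. By (1),

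$$\bar{\mathcal E}_{\Phi^{-1}}=R^{4mK/d}\ge B^{K/14}\ge B^{c\Lambda}.\qquad∎$$

### B.4 Proof of Lemma 4.3

Write $T=rL$. Let $v$ be the $z$-block of $\hat g/|\hat g|$, with $v=0$ if $\hat g=0$. Lemma 4.2 and (1) give

$$\cos^2(\hat g,g)\le4\big(|\langle v,y\rangle|+2K/R\big)^2\le8\langle v,y\rangle^2+1/d.\tag{9}$$

**Moving each factor into one layer.** Draw $\iota_1,\dots,\iota_K$ uniformly from $\{1,\dots,n\}$, independently of each other and of everything else. Let $T'$ count the hits that address one of the layers $(k,\iota_k)$. The run does not depend on these indices, so $\mathbb ET'\le T/n$.

Define $Z'_{k,i}=Z_{k,i}-R^{-1}U_k^\top\mathbf 1\{i\ge\iota_k\}$. Then $Z'_{k,0}=Z'_{k,n}=0$ and

$$G_{k,i}=Z'_{k,i}-Z'_{k,i-1}+R^{-1}U_k^\top\mathbf 1\{i=\iota_k\}.\tag{10}$$

Let $\mathbb P$ be the joint law of the seed and $(\xi,U,\iota,Z')$. Let $\mathbb P'$ be the law in which the $Z'_{k,i}$, for $0<i<n$, are instead independent uniform points of the Frobenius unit ball, independent of the other variables. Under either law, (10) defines the layers and hence the run.

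Two unit balls in $\mathbb R^D$ with centers at distance $h\le2$ share a ball of radius $1-h/2$. Their uniform laws therefore have total variation distance at most $Dh/2$. We apply this, conditionally on $(U,\iota)$, to at most $nK$ matrices, with $D=m^2$ and $h\le\sqrt m/R$. It gives

$$\operatorname{TV}(\mathbb P,\mathbb P')\le Ld^3/R\le1/(dL).\tag{11}$$

In particular, $\mathbb E'T'\le T/n+T/(dL)\le2T/n$.

**Simulation by matrix products.** Under $\mathbb P'$, condition on the seed and on $(\xi,\iota,Z')$. The matrices $U_k$ remain independent and Haar distributed. By (10), an answer depends on them only when the query is a hit on some layer $(k,\iota_k)$.

The inverse of a coupling layer subtracts the term that the layer adds. For the layer or its inverse, the answer to a query $(x,w)$ is therefore determined by the three vectors

$$U_k^\top\psi(z),\qquad U_k^\top D\psi(z)w_z,\qquad U_kw_{z'}.$$

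The run is thus an algorithm of the kind covered by Theorem 4.1, with $Q\le3T'$. The reversal length of its requests is at most $N$. Using (1), we obtain

$$\mathbb E'\big[\langle v,y\rangle^2\mathbf 1\{N\le K/2\}\big]\le\frac2m+\frac{48T}{mnK}\le\frac{2+384r}{m}.$$

The integrand lies in $[0,1]$, so by (11) passing to $\mathbb P$ adds at most $1/d$. Inequality (9) and $m\ge d/7$ complete the proof. ∎

### B.5 Proof of Lemma 4.4

We first establish two auxiliary lemmas. Write $T=rL\le dL$ and $\sigma=112s$. Call a stage $k\ge2$ *remembered at time $t$* if it is hit after query $t$, and fewer than $n$ hits on stage $k-1$ occur after query $t$ and before the first such hit.

**Lemma B.1 (Sparse regions cannot be guessed).** *With probability at least $1-1/d$, no stage is remembered at time $0$, and at most $\sigma$ stages are remembered at each time.*

*Proof.* Condition on the seed and on $(U,Z)$. The vectors $\xi_{k,i}$ remain independent and uniform. Fix a time $t$ and a memory state, and restart the estimator from them.

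In this restarted run, call a stage $k\ge2$ *locked* as long as it has not been hit and stage $k-1$ has had fewer than $n$ hits. Call a hit on a locked stage a *guess*. We claim that

$$\mathbb P(\text{at least }j\text{ guesses})\le\binom Tj(2/R)^{mj}\le R^{-mj/2}.\tag{12}$$

The second inequality follows from $2T\le\sqrt R$. For the first, fix a set $\Gamma$ of $j$ times. Consider the following simulation, which keeps its own record of hits and locks and reads the $\xi_{k,i}$ only when needed.

- A query to a non-coupling layer is answered without reading anything.
- A coupling query to a locked stage at a time outside $\Gamma$ is treated as a miss, also without reading anything.
- For any other query to a coupling layer $(k,i)$, the simulation reads the summands of $c_k$ and tests for a hit. On a hit it also reads $\xi_{k,i}$. It then answers correctly.
- At a time in $\Gamma$, the simulation aborts unless the query is a hit on a stage that was locked.

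While stage $k$ is locked, the simulation has read fewer than $n$ of the vectors $\xi_{k-1,i}$. Given the simulated past and all but one of the unread summands, $c_k$ is uniform on a ball of radius $R$. The next query is determined by the past, so it hits stage $k$ with probability at most $(2/R)^m$. The simulation therefore survives all times in $\Gamma$ with probability at most $(2/R)^{mj}$.

If the first $j$ guesses of the restarted run occur exactly at the times in $\Gamma$, the simulation agrees with that run through the last of them and survives. A union bound over $\Gamma$ proves (12).

The stages remembered at time $t$ are exactly those guessed when we restart from the actual memory state at time $t$. There are $2^{sdb}=R^{8sd}\le R^{m\sigma/2}$ possible states. Apply (12) with $j=\sigma+1$ to every time and state, and with $j=1$ to the initial state. The total failure probability is at most $(T+2)R^{-m/2}\le1/d$. ∎

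The next lemma is a version of the classical checkpointing count [14, 15]. We include a proof because we need arbitrary targets and initial sets.

**Lemma B.2.** *Let $S_0,\dots,S_T$ be subsets of $\{a,a+1,\dots\}$ of size at most $\sigma$. Call an occurrence of $k\in S_{t+1}\setminus S_t$ a placement on $k$. Suppose that every placement has $k=a$ or $k-1\in S_t$. Let $k_1<\dots<k_\ell$ and $\tau_1\ge\dots\ge\tau_\ell$ satisfy $k_j\in S_{\tau_j}$. If every $k_j$ receives at most $q$ placements, then*

$$\ell+1\le\binom{\sigma+q+1}{\sigma}.$$

*Proof.* We use induction on $\sigma+q$, and may assume $\ell\ge1$. The case $\sigma=0$ is then impossible. If $q=0$, every target lies in $S_0$, so $\ell\le\sigma$.

Otherwise, call an index $j$ *exposed* if, at some time $t\in[\tau_\ell,\tau_j]$, the set $S_t$ has no element below $k_j$. Let $j$ be the largest exposed index, or $0$ if there is none.

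If $j<\ell$, then $j+1$ is not exposed. On the interval $[\tau_\ell,\tau_{j+1}]$, the sets $S_t\cap[k_{j+1},\infty)$ satisfy the hypotheses with size bound $\sigma-1$, first vertex $k_{j+1}$, and targets $k_{j+1},\dots,k_\ell$. Hence

$$\ell-j+1\le\binom{\sigma+q}{\sigma-1}.$$

This inequality also holds when $j=\ell$.

If $j\ge2$, every vertex from $a$ to $k_{j-1}$ receives a placement between the exposing time and $\tau_{j-1}$. From time $\tau_{j-1}$ onward, the targets $k_1,\dots,k_{j-1}$ therefore satisfy the hypotheses with $q-1$. Hence

$$j\le\binom{\sigma+q}{\sigma}.$$

This inequality also holds when $j\le1$. Adding the two bounds completes the induction. ∎

*Proof of Lemma 4.4.* Work on the event of Lemma B.1. Mark every $n$-th hit on each stage, so that there are at most $T/n$ marked hits. Let $S_t$ consist of the stages $k\ge2$ that are hit after query $t$, with no marked hit on stage $k-1$ after query $t$ and before the first such hit.

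Any $n$ consecutive hits on a stage include a marked one. Every member of $S_t$ is therefore remembered at time $t$. Thus $S_0=\varnothing$ and $|S_t|\le\sigma$. The definition also gives two facts:

- If query $t+1$ hits a stage $k\ge2$, then $k\in S_t$.
- If $k\in S_{t+1}\setminus S_t$, then query $t+1$ is a marked hit on stage $k-1$.

These sets consequently satisfy the placement rule of Lemma B.2 with $a=2$, and there are at most $T/n$ placements.

Suppose that $N>K/2$. After discarding stage $1$, a longest decreasing subsequence of hits supplies more than $K/2-1$ targets. Put $q=\rho(\sigma,K/8)$.

If $q\ge2$, Lemma B.2 shows that fewer than $\binom{\sigma+q-1}{\sigma}<K/8$ targets receive at most $q-2$ placements. Since $K\ge8$, at least $K/4$ targets receive at least $q-1\ge q/2$ placements. If $q=1$, every target receives a placement because $S_0$ is empty. In both cases $T/n\ge qK/8$, and (1) gives

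$$r\ge q/64.\tag{13}$$

For every integer $h\ge1$,

$$\binom{\sigma+hq}{\sigma}\Big/\binom{\sigma+q}{\sigma}=\prod_{i=1}^{\sigma}\frac{hq+i}{q+i}\ge\frac h2.$$

Since $K/8\ge\Lambda/1344$, taking $h=2688$ gives $\rho(\sigma,\Lambda)\le2688\,q$. For sufficiently small $c$, inequality (13) then contradicts $r\le c\,\rho(\sigma,\Lambda)$. Thus $N\le K/2$ on an event of probability at least $1-1/d$. ∎

### B.6 Proof of Corollary 4.6

For the first part, take the admissible chain found in the proof of Theorem 4.5, on which $\mathbb E\cos^2(\hat g,g)\le Cr/d$. The bias assumption and the Cauchy–Schwarz inequality give

$$\frac{|g|^2}2\le\mathbb E\langle\hat g,g\rangle\le|g|\sqrt{\mathbb E|\hat g|^2\cdot\mathbb E\cos^2(\hat g,g)}.$$

Hence $\mathbb E|\hat g|^2\ge d|g|^2/(4Cr)$. Conversely, multiply the output of Algorithm 1 by $d/r$. By Appendix B.1, the result has bias at most $dB^{-2}\le|g|/2$ and second moment $O(d/r)\,|g|^2$.

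For the second part, a strictly decreasing subsequence of stages contains at most one hit from each sweep. Thus $N\le\Lambda/336\le K/2$ always. The claim follows from Lemmas 4.2 and 4.3. ∎
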